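# On Optimal Nonlinear Associative Recall from Noisy Keys

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial memory of degree $k$ is to return an arbitrary prescribed response when it is shown a corrupted copy of one of $n$ binary keys of length $r$. We ask how small its mean square error can be when both the polynomial and the keys are chosen freely. Suppose first that each component of the key is reversed independently with a fixed probability $\delta\in(0,\frac12)$, and put $N=\sum_{j\le k}\binom rj(1-2\delta)^{2j}$. For all $r$, $k$ and all key sets, the error is at least $1-N/n$, with equality exactly for orthogonal arrays of strength $\min(2k,r)$. If $k\to\infty$ and $k=o(\sqrt r)$, the smallest possible error is $n/(n+N)+o(1)$, and a correlation ("holographic") memory with random keys attains it. If $k\to\infty$ and $k=o(r)$, the capacity over all key sets is $Ne^{o(k)}$. For degree $\kappa r$ we treat random keys with a fixed number $\delta r$ of errors and find the exact exponent of the capacity. It reaches Shannon's limit precisely when $\kappa\ge\frac12-\sqrt{\delta(1-\delta)}$. Below this degree a correlation memory is again asymptotically optimal for these keys.

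## 1. Introduction

Poggio (1975) constructed the polynomial mapping of degree $k$ which best associates given keys with given responses in the least squares sense. He also showed that for "noiselike" keys the optimum reduces to a holographic scheme. In that theory the key presented at recall is the key that was stored. An associative memory, however, must also work when the key is damaged. This raises three questions. How many associations can then be stored at a given degree? Can carefully designed keys do better than noiselike ones? Can a general polynomial do better than a memory which merely adds up correlations?

Let $X=(x^1,\dots,x^n)$ be a list of keys in $\{\pm1\}^r$. The memory is shown the componentwise product $x^j\xi$, where $\xi\in\{\pm1\}^r$ is random noise. Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$ on $\{\pm1\}^r$, with $1\le k\le r$. For responses $y\in\mathbb R^n$ the optimal memory has total error

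$$\mathcal E(y)=\min_{f\in\mathcal P_k}\ \sum_{j=1}^n\mathbf E\,[f(x^j\xi)-y_j]^2 .\tag{1.1}$$

This is Poggio's problem for the list of all corrupted keys, weighted by their probabilities. Vector responses are treated one component at a time. The *recall error* of the keys is

$$e(X)=\frac1n\,\mathbf E_y\,\mathcal E(y),\tag{1.2}$$

where the $y_j$ are independent random signs. It lies between 0 and 1. We write $e^*(n)$ for its minimum over all lists of $n$ keys. The *capacity* at a fixed tolerance $\varepsilon\in(0,1)$ is the largest $n$ with $e^*(n)\le\varepsilon$.

A *correlation memory* is a mapping of the special form

$$f(z)=\sum_{j}y_j\,\varphi(x^jz),\tag{1.3}$$

where $\varphi\in\mathcal P_k$ is symmetric and does not depend on the keys or the responses. Each term depends only on the scalar product of $z$ with one key, so the associations are stored separately and superposed.

With $\chi_S(z)=\prod_{i\in S}z_i$, the answers are expressed through the number

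$$N=\sum_{|S|\le k}\big(\mathbf E\,\chi_S(\xi)\big)^2 .\tag{1.4}$$

Fix $0<\delta<\frac12$ and put $\rho=1-2\delta$. For independent errors of probability $\delta$ we have $N=\sum_{j\le k}\binom rj\rho^{2j}$, and we prove the following.

a) Every key set has $e(X)\ge1-N/n$. Equality holds exactly when all correlations of the key components up to order $2k$ vanish (Theorem 3.1).

b) If $k\to\infty$ and $k=o(\sqrt r)$, then $e^*(n)=n/(n+N)+o(1)$. A correlation memory with random keys attains this value (Theorem 4.1).

c) If $k\to\infty$ and $k=o(r)$, the capacity is $\binom rk\rho^{2k}e^{o(k)}$ (Theorem 5.1).

For $k\sim\kappa r$ we consider random keys and fix the number of errors at about $\delta r$.

d) The recall error passes from 0 to 1 at $n=e^{(\alpha+o(1))r}$, with an explicit exponent $\alpha$. This exponent equals the Shannon capacity of the channel if and only if $\kappa\ge\frac12-\sqrt{\delta(1-\delta)}$. For smaller $\kappa>0$ the law $n/(n+N)+o(1)$ holds again (Theorem 6.1).

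Without noise, the capacity is governed by the dimension of $\mathcal P_k$. For the linear independence of random keys in this setting see Abbe, Shpilka and Wigderson (2015) and Luh (2026). The effect of noise on linear memories is treated by Kohonen (1984), and sharp thresholds for linear memories under other criteria are given by Barnfield *et al.* (2026). Nonlinear memories have mostly been analysed for random keys and a prescribed storage rule (Newman, 1988; Krotov and Hopfield, 2016; Demircigil *et al.*, 2017; Lucibello and Mézard, 2024). Iatropoulos, Brea and Gerstner (2022) optimize the margin of kernel memories. The lower bounds below apply to every storage rule, and those in a)–c) to every key set. We know of no earlier sharp results of this kind for noisy polynomial recall.

Several tools have close antecedents. Errors have been compared with erasures of probability $1-\rho^2$ by Samorodnitsky (2016), Polyanskiy and Wu (2017), and Makur and Polyanskiy (2018). That comparison gives the inequality in a) when the degree is unrestricted. Kunisky (2024) showed that low-degree tests depend on the channel only through very little information, and Lemma 3.1 is in the same spirit. The critical degree in d) is the Krawtchouk turning point of McEliece *et al.* (1977). Lemma 6.1 is a form of the uncertainty principle on the cube (compare Polyanskiy and Samorodnitsky, 2019), and Lemma 6.2 is a known Krawtchouk estimate (Kalai and Linial, 1995). Related quantities occur in statistical decoding (Debris-Alazard and Tillich, 2017). We include proofs of the forms needed.

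Section 2 gives two general lemmas. Sections 3–5 treat independent errors and arbitrary keys. Section 6 treats degrees proportional to $r$. Standard facts are collected in the Appendix.

"Random keys" are independent and uniform on $\{\pm1\}^r$. Norms $\|f\|$ and scalar products of functions refer to the uniform probability measure, while $|y|$ is the Euclidean norm in $\mathbb R^n$. We put

$$c_S=(\chi_S(x^j))_{j\le n}\in\mathbb R^n,\qquad K_j=\sum_{|S|=j}\chi_S,\qquad N_j=\binom rj\rho^{2j},\qquad \eta=\rho^{-2}-1 .$$

Limits are taken as $r\to\infty$ with $\delta$ fixed.

## 2. Upper and Lower Estimates of the Error

$\mathcal E(y)$ is the squared distance from the function $(j,\xi)\mapsto y_j$ to a linear space. It is therefore a quadratic form with $0\le\mathcal E(y)\le|y|^2$, and its trace is $n\,e(X)$.

**Lemma 2.1**

*For random keys and random signs $y_j$, the expected error per key of the memory* (1.3) *is*

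$$\mathbf E\,[\varphi(\xi)-1]^2+(n-1)\|\varphi\|^2 .\tag{2.1}$$

*Proof:* We have

$$f(x^j\xi)-y_j=y_j[\varphi(\xi)-1]+\sum_{l\ne j}y_l\,\varphi(x^lx^j\xi).$$

Averaging the square over the signs removes the cross terms. For $l\neq j$ the vector $x^lx^j\xi$ is uniform. ∎

For lower bounds, define the mean response and the total variance of $f\in\mathcal P_k$ by

$$h(f)=\big(\mathbf E f(x^j\xi)\big)_{j\le n},\qquad V(f)=\sum_j\operatorname{Var}f(x^j\xi).$$

The sum in (1.1) equals $|h(f)-y|^2+V(f)$.

**Lemma 2.2**

*Let $L$ be a subspace of $\mathbb R^n$, and let $\Gamma$ be a nonnegative quadratic form on $\mathbb R^n$ with trace at most $Q$. Suppose that*

$$\langle y,h(f)\rangle^2\le\Gamma(y)\,V(f)\quad\text{for all } f\in\mathcal P_k,\ y\perp L.\tag{2.2}$$

*Then*

$$e(X)\ge\frac n{n+Q}-\frac{\dim L}n .\tag{2.3}$$

*Proof:* Let $y\perp L$ be a unit vector, and write $h=h(f)$, $V=V(f)$. Then

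$$1=\langle y,y-h\rangle+\langle y,h\rangle\le|h-y|+\sqrt{\Gamma(y)V}\le\sqrt{1+\Gamma(y)}\,\sqrt{|h-y|^2+V}.$$

Hence $1-\mathcal E(y)\le\Gamma(y)/(1+\Gamma(y))$. Choose an orthonormal basis $y^1,\dots,y^n$ consisting of vectors in $L$ and vectors in $L^\perp$. Since $t/(1+t)$ is increasing and concave,

$$n-n\,e(X)\le\dim L+\sum_{a=1}^n\frac{\Gamma(y^a)}{1+\Gamma(y^a)}\le\dim L+\frac{nQ}{n+Q}.\qquad∎$$

## 3. Optimality of "Noiselike" Keys

In Sections 3–5 the $\xi_i$ are independent with mean $\rho$. We write $\mathcal E_\rho(y;X)$ and $e_\rho(X)$ when the noise level must be shown. For $J\subset\{1,\dots,r\}$, let $X_J$ denote the keys restricted to the components in $J$.

The first lemma trades noise for a loss of components without raising the degree.

**Lemma 3.1**

*Let $\rho\le\sigma\le1$, and let $J$ contain each index independently with probability $p=\rho^2/\sigma^2$. Then, for every $y$,*

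$$\mathcal E_\rho(y;X)\ge\mathbf E_J\,\mathcal E_\sigma(y;X_J).\tag{3.1}$$

*Proof:* Regard $f=\sum_{|S|\le k}a_S\chi_S$ as a multilinear polynomial on $\mathbb R^r$. Then $[f(x^j\xi)-y_j]^2$ has degree at most two in each $\xi_i$. Its expectation depends only on the first two moments of these independent variables.

Let $\xi''$ have independent $\pm1$ components of mean $\sigma$, independent of $J$. Put $\xi'_i=\xi''_i/\sqrt p$ for $i\in J$, and $\xi'_i=0$ otherwise. The $\xi_i'$ are independent, with mean $\rho$ and mean square 1. We may thus replace $\xi$ by $\xi'$ without changing the error of $f$. But

$$f(x^j\xi')=\sum_{S\subset J,\ |S|\le k}a_S\,p^{-|S|/2}\chi_S(x^j\xi'').\tag{3.2}$$

For fixed $J$ this is a memory of degree at most $k$ for the keys $X_J$ at noise level $\sigma$. Its error is at least $\mathcal E_\sigma(y;X_J)$. ∎

Call the keys *noiselike to order $2k$* if $\sum_j\chi_S(x^j)=0$ whenever $1\le|S|\le2k$. Equivalently, they form an orthogonal array of strength $\min(2k,r)$. For fixed $k$, duals of BCH codes give such keys with $n=O(r^k)$ (MacWilliams and Sloane, 1977).

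**Theorem 3.1**

*For independent errors with $0<\rho<1$, and for all $r,k,n$ and $X$,*

$$e(X)\ge1-\frac Nn .\tag{3.3}$$

*Equality holds if and only if the keys are noiselike to order $2k$.*

*Proof:* Take $\sigma=1$ in Lemma 3.1, so that $p=\rho^2$. Let $L_J$ be the span of the $c_S$ with $S\subset J$ and $|S|\le k$. Then $\mathcal E_1(y;X_J)$ is the squared distance from $y$ to $L_J$. Taking traces in (3.1) gives

$$n\,e(X)\ge n-\mathbf E_J\dim L_J\ge n-\sum_{|S|\le k}\mathbf P(S\subset J)=n-N.\tag{3.4}$$

Suppose the keys are noiselike to order $2k$. The functions $(j,\xi)\mapsto\chi_S(x^j\xi)$, $|S|\le k$, are then orthogonal for the scalar product underlying (1.1), with squared norm $n$. Therefore

$$\mathcal E(y)=|y|^2-\frac1n\sum_{|S|\le k}\rho^{2|S|}\langle y,c_S\rangle^2,$$

and the trace is $n-N$.

Conversely, suppose that equality holds in (3.4). Every $J$ has positive probability, so the $c_S$ with $|S|\le k$ are linearly independent. The two quadratic forms in (3.1) have equal traces, so they coincide.

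Fix $T$ with $|T|\le k$, take $y=c_T$, and let $\sum a_S\chi_S$ be an optimal memory for $y$. By (3.2), equality in (3.1) means that for every $J$ the vector $\sum_{S\subset J}a_S\rho^{-|S|}c_S$ is the orthogonal projection of $c_T$ on $L_J$. The choice $J=\{1,\dots,r\}$ shows that $a_S=0$ for $S\ne T$. Now choose $J=S$, where $|S|\le k$ and $T\not\subset S$. The projection is zero, whence $\langle c_S,c_T\rangle=0$.

Of two distinct sets, at least one is not contained in the other. Thus all the $c_S$ with $|S|\le k$ are orthogonal. Every nonempty set of size at most $2k$ is the symmetric difference of two such sets, which completes the proof. ∎

## 4. The Smallest Possible Error

Theorem 3.1 gives no information when $n\le N$. In that range we use a second fact: a response produced by the terms of highest degree necessarily carries a variance.

**Lemma 4.1**

*Let $X$ consist of $n$ keys of any length $s\ge0$, and let $0<\sigma<1$. Then*

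$$e_\sigma(X)\ge\frac n{n+Q_s}-\frac1n\sum_{j<k}\binom sj,\qquad Q_s=\frac{\binom sk}{\sigma^{-2k}-1}.\tag{4.1}$$

*Proof:* Write $\xi_i=\sigma(1+\zeta_i)$. The $\zeta_i$ are independent, with mean zero and variance $\nu=\sigma^{-2}-1$. For $f=\sum_{|T|\le k} a_T\chi_T$ the vector of responses is

$$\big(f(x^j\xi)\big)_j=\sum_{|S|\le k}h_S\prod_{i\in S}\zeta_i,\qquad h_S=\sum_{T\supset S}a_T\sigma^{|T|}c_T .$$

Consequently $h(f)=h_\emptyset$ and $V(f)=\sum_{S\ne\emptyset}\nu^{|S|}|h_S|^2$.

Let $L$ be the span of the $c_T$ with $|T|<k$, and put $Z=\sigma^{-2k}-1$. For $|T|=k$,

$$\sum_{\emptyset\ne S\subset T}\nu^{|S|}=(1+\nu)^k-1=Z.\tag{4.2}$$

If $y\perp L$, only sets $T$ of size $k$ contribute to $\langle y,h_S\rangle$. Hence

$$Z\,\langle y,h_\emptyset\rangle=\sum_{S\ne\emptyset}\nu^{|S|}\langle y,h_S\rangle.\tag{4.3}$$

Let $W_S$ be spanned by the projections on $L^\perp$ of the $c_T$ with $T\supset S$ and $|T|=k$. Let $\Pi_S$ be the orthogonal projection on $W_S$. Since $h_S\in L\oplus W_S$, we have $\langle y,h_S\rangle=\langle\Pi_Sy,h_S\rangle$ for $y\perp L$. The Cauchy–Schwarz inequality applied to (4.3) now gives (2.2) with

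$$\Gamma(y)=Z^{-2}\sum_{S\ne\emptyset}\nu^{|S|}|\Pi_Sy|^2 .$$

The dimension of $W_S$ is at most the number of $k$-sets containing $S$. By (4.2), the trace of $\Gamma$ is therefore at most $Z^{-2}\binom skZ=Q_s$. Lemma 2.2 applies. ∎

Applied directly with $s=r$ and $\sigma=\rho$, the last term of (4.1) can be far too large. Lemma 3.1 lets us first erase enough components to make it negligible, while keeping enough noise for the first term to be sharp.

**Theorem 4.1**

*Let the errors be independent with fixed $0<\rho<1$. If $k\to\infty$ and $k=o(\sqrt r)$, then, uniformly in $n$,*

$$e^*(n)=\frac n{n+N}+o(1).\tag{4.4}$$

*This value is attained in expectation by random keys and a correlation memory with $\varphi$ proportional to $K_k$.*

*Proof:* For $\rho^2\le p\le1$ and $j\le k$, the ratio of $\binom r{j-1}p^{j-1}$ to $\binom rjp^j$ is $O(k/r)$. In particular $N=(1+o(1))N_k$.

*Lower bound.* Define $\sigma$ by

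$$\sigma^{2k}=\max\big(\rho^{2k},\sqrt{k/r}\,\big),$$

so that $\sigma\ge\rho$ and $\sigma^{2k}\to0$. Take $p$ and $J$ as in Lemma 3.1. Since $\mathbf E\binom{|J|}j=\binom rjp^j$,

$$\mathbf E\,Q_{|J|}=\frac{N_k}{1-\sigma^{2k}}=(1+o(1))N,$$

$$\mathbf E\sum_{j<k}\binom{|J|}j=O(k/r)\,\sigma^{-2k}N_k=o(N).$$

Apply Lemma 4.1 to each $X_J$ and average. By (3.1) and the convexity of $Q\mapsto n/(n+Q)$, every $X$ satisfies

$$e(X)\ge\frac n{n+(1+o(1))N}-\frac{o(N)}n .$$

For any fixed $\varepsilon>0$ this is the required bound, uniformly for $n\ge\varepsilon N$. For $n<\varepsilon N$ we have $n/(n+N)<\varepsilon$, and $e(X)\ge0$ suffices.

*Upper bound.* Put $\psi=K_k\big/\big(\rho^k\binom rk\big)$. Then $\mathbf E\psi(\xi)=1$ and $\|\psi\|^2=1/N_k$. The expansion used in Lemma 4.1, with $\sigma=\rho$, gives

$$\mathbf E\psi(\xi)^2=\sum_{i\le k}\eta^i\binom ki^2\Big/\binom ri\le\sum_{i\le k}\binom ki\Big(\frac{\eta k}r\Big)^i\le e^{\eta k^2/r}.$$

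Use Lemma 2.1 with $\varphi=\psi/(e^{\eta k^2/r}+n/N_k)$. The expected error is at most

$$1-\frac1{e^{\eta k^2/r}+n/N_k}.\tag{4.5}$$

This bound is valid for all $k$, and it is $n/(n+N)+o(1)$ when $k=o(\sqrt r)$. ∎

In this range the capacity is thus $(1+o(1))\frac{\varepsilon}{1-\varepsilon}\binom rk\rho^{2k}$. For fixed $k$, (3.3) and (4.5) place it between $(1+o(1))\frac{\varepsilon}{1-\varepsilon}N$ and $\frac1{1-\varepsilon}N$.

## 5. Higher Degrees

When $k$ exceeds $\sqrt r$, fluctuations in the number of errors make $K_k(\xi)$ vary strongly. A small part of the degree can be spent on removing this variation.

**Theorem 5.1**

*Let the errors be independent, and fix $\rho,\varepsilon\in(0,1)$. There are $\theta,A>0$, depending only on $\rho$ and $\varepsilon$, such that for $1\le k\le\theta r$ and*

$$n\le\frac\varepsilon4\,N\exp\Big(-A\,\frac{k^2}r\ln\frac rk\Big)\tag{5.1}$$

*some correlation memory with random keys has expected error at most $\varepsilon$. Consequently, if $k\to\infty$ and $k=o(r)$, the capacity over all key sets is $\binom rk\rho^{2k}e^{o(k)}$.*

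*Proof:* We take $\theta\le\rho^2/16$, which ensures $N\le2N_k$. If $\eta k^2/r\le\varepsilon/4$, then (4.5) is at most $\varepsilon/2+n/N_k\le\varepsilon$.

Otherwise put $s=\lceil A_1k^2/r\rceil$. Here $A_1\ge(24e/\rho)^2$ is a constant so large that $A_1k^2/r\ge1$ and $4^{-s}\le\varepsilon/2$. For $\theta\le1/(4A_1)$ we have $s\le2A_1k^2/r\le k/2$. Let $a=k-s$.

Regard $K_a$ as a polynomial in $t=\sum z_i$. By Theorem A-1 its roots satisfy $|t_i|\le2\sqrt{ar}\le\rho r/2$. In the variable $\omega=2(t-\rho r)/(\rho r)$ we therefore have

$$P=\frac{K_a(t)}{K_a(\rho r)}=\prod_{i=1}^a(1+\beta_i\omega),\qquad0<\beta_i\le1 .$$

Let $q$ be the Taylor polynomial of degree $s$ of $1/P$ at $\omega=0$, and put $\varphi=Pq$. The coefficients of both $P$ and $q$ are bounded in absolute value by those of $(1-\omega)^{-a}$. Hence

$$\varphi=1+\sum_{m=s+1}^kd_m\omega^m,\qquad|d_m|\le\binom{2a+m-1}m\le\Big(\frac{3ek}m\Big)^m .$$

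At $z=\xi$, Theorem A-2 gives $(\mathbf E\,\omega^{2m})^{1/2}\le(4\rho^{-1}\sqrt{m/r})^m$. It follows that

$$\big(\mathbf E[\varphi(\xi)-1]^2\big)^{1/2}\le\sum_{m>s}\Big(\frac{12ek}{\rho\sqrt{mr}}\Big)^m\le2^{-s}.\tag{5.2}$$

It remains to bound $\|\varphi\|$. On the whole cube $|\omega|\le4/\rho$, so

$$|q|\le\Big(\frac4\rho\Big)^s\binom{a+s}s\le\Big(\frac{4ek}{\rho s}\Big)^s\le\Big(\frac rk\Big)^s.$$

The symmetry of the roots gives

$$K_a(\rho r)^2=\frac1{a!^2}\prod_{i=1}^a(\rho^2r^2-t_i^2)\ge\rho^{2a}\binom ra^2e^{-8k^2/(\rho^2r)} .$$

Also $\|K_a\|^2=\binom ra$ and $N_k\le(2r/k)^sN_a$. Altogether, for a suitable $A$,

$$\|\varphi\|^2\le\frac2N\Big(\frac{2r^3}{k^3}\Big)^se^{8k^2/(\rho^2r)}\le\frac1N\exp\Big(A\frac{k^2}r\ln\frac rk\Big).\tag{5.3}$$

Lemma 2.1 with (5.1)–(5.3) proves the first assertion. The second follows from it and Theorem 3.1, since $(k/r)\ln(r/k)\to0$. ∎

## 6. Degree Proportional to the Key Length

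Except in Theorem 6.2, the noise $\xi$ is now uniform on the set $W$ of vectors with exactly $w$ components equal to $-1$. We assume

$$w/r\to\delta\in(0,\tfrac12),\qquad k/r\to\kappa\in(0,1].$$

Let $p_j=K_j/\|K_j\|$, regarded as a polynomial in $\sum z_i$. Definition (1.4) becomes $N=\sum_{j\le k}p_j(r-2w)^2$. With $H$ the binary entropy in natural units, put

$$\kappa_0=\tfrac12-\sqrt{\delta(1-\delta)},\qquad\alpha_0=\ln2-H(\delta),$$

$$\alpha=\alpha(\kappa)=2\int_0^{\min(\kappa,\kappa_0)}\operatorname{arcosh}\frac{\rho}{2\sqrt{s(1-s)}}\;ds.\tag{6.1}$$

The number $\alpha_0$ is the Shannon capacity. Let $M$ be the symmetric operator on $\mathcal P_k$ defined by $\langle f,Mf\rangle=\mathbf Ef(\xi)^2$.

**Lemma 6.1**

*We have $\alpha(\kappa_0)=\alpha_0$ and $\|M\|\le e^{(\alpha+o(1))r}$. If $\kappa<\kappa_0$, there is $\gamma>0$ with the following property: for every fixed $\theta'\in(0,\frac12)$ and all large $r$, at most $e^{H(\theta')r}$ eigenvalues of $M$ exceed $e^{(\alpha-\gamma\theta')r}$.*

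*Proof:* Let $\Pi$ be the orthogonal projection on $\mathcal P_k$, and put $G=2^r/\binom rw=e^{(\alpha_0+o(1))r}$. Then $M=G\,\Pi1_W\Pi$, and in particular $\|M\|\le G$.

Let $U$ be multiplication by $\sum z_i$. Let $F$ be the sum of the $r$ operators which reverse one component, so that $F\chi_S=(r-2|S|)\chi_S$. For $u,v\ge0$ we have the operator inequalities

$$1_W\le e^{u(U-r+2w)},\qquad\Pi\le e^{v(F-r+2k)}.$$

The operators $\Pi e^{uU}\Pi$ and $e^{uU/2}\Pi e^{uU/2}$ have the same eigenvalues. By the min–max principle, the ordered eigenvalues of $M$ are therefore bounded by those of

$$G\,e^{-u(r-2w)-v(r-2k)}\;e^{uU/2}e^{vF}e^{uU/2}.\tag{6.2}$$

The product of the last three factors is the $r$-th tensor power of a positive $2\times2$ matrix with determinant 1 and trace $2\cosh u\cosh v$. Its eigenvalues are $e^{\gamma(r-2i)}$, with multiplicities $\binom ri$, where $\gamma\ge0$ and $\cosh\gamma=\cosh u\cosh v$.

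Suppose $\kappa<\kappa_0$, and put $\tau=1-2\kappa$. Then $\Delta=\sqrt{\rho^2+\tau^2-1}>0$. Choose

$$\cosh u=\frac\tau{\sqrt{1-\rho^2}},\qquad\cosh v=\frac\rho{\sqrt{1-\tau^2}}.$$

This gives $\tanh u=\Delta/\tau$, $\tanh v=\Delta/\rho$ and $\tanh\gamma=\Delta/(\rho\tau)>0$. The largest eigenvalue of (6.2) is $e^{(\beta+o(1))r}$, where

$$\beta(\kappa)=\alpha_0+\gamma-u\rho-v\tau .$$

Differentiating the relation that defines $\gamma$ gives $d\gamma=\rho\,du+\tau\,dv$. Hence $\beta'(\kappa)=2v=\alpha'(\kappa)$.

As $\kappa\to0$ we have $\tanh u\to\rho$ and $\gamma-v\tau\to-\frac12\ln(1-\rho^2)$. Since $\alpha_0=\rho\operatorname{artanh}\rho+\frac12\ln(1-\rho^2)$, it follows that $\beta\to0$. Thus $\beta=\alpha$ on $(0,\kappa_0)$. As $\kappa\to\kappa_0$, the numbers $u,v,\gamma$ tend to zero, so $\alpha(\kappa_0)=\alpha_0$.

The norm bound now follows from (6.2) if $\kappa<\kappa_0$, and from $\|M\|\le G$ otherwise. For the last assertion, the eigenvalues of (6.2) with $i\le\theta'r$ number at most $e^{H(\theta')r}$. The others are at most $e^{(\alpha-2\gamma\theta'+o(1))r}$. ∎

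**Lemma 6.2**

*If $0<\kappa'<\kappa_0$ and $j=\lfloor\kappa'r\rfloor$, then $p_j(r-2w)\ge e^{(\alpha(\kappa')/2-o(1))r}$.*

*Proof:* Evaluate all polynomials at $t=r-2w$. The numbers $b_i=\sqrt{i(r-i+1)}$ increase for $i\le j$, and $2b_j<t$ for large $r$. By (A-1), the ratios $R_i=b_ip_i/p_{i-1}$ satisfy $R_1=t$ and $R_{i+1}=t-b_i^2/R_i$.

The numbers $R_i^*=\frac12\big(t+\sqrt{t^2-4b_i^2}\big)$ decrease and satisfy $R_i^*=t-b_i^2/R_i^*$. Hence $R_i\ge R_i^*$ implies $R_{i+1}\ge R_i^*\ge R_{i+1}^*$. By induction,

$$\ln p_j\ge\sum_{i=1}^j\ln\frac{R_i^*}{b_i}=\sum_{i=1}^j\operatorname{arcosh}\frac t{2b_i}.$$

Divide by $r$ and apply Fatou's lemma. ∎

**Theorem 6.1**

*Let there be exactly $w$ errors, with $w/r\to\delta\in(0,\frac12)$, and let $k/r\to\kappa\in(0,1]$.*

a) *$N=e^{(\alpha+o(1))r}$, and a correlation memory with random keys has expected error at most $n/(n+N)$.*

b) *If $\kappa<\kappa_0$, then random keys satisfy $\mathbf E\,e(X)=n/(n+N)+o(1)$, uniformly in $n$.*

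c) *If $r^{-1}\ln n\to R$, then for random keys $\mathbf E\,e(X)$ tends to 0 when $R<\alpha$ and to 1 when $R>\alpha$. Moreover $\alpha=\alpha_0$ if and only if $\kappa\ge\kappa_0$.*

*Proof:* a) Put $\mu_S=\mathbf E\chi_S(\xi)$ and $m=\sum_{|S|\le k}\mu_S\chi_S=G\,\Pi1_W$. Then $\langle m,f\rangle=\mathbf Ef(\xi)$ for $f\in\mathcal P_k$, and $\|m\|^2=N$. Being symmetric, $m$ is constant on $W$, with value $N$. Hence $Mm=Nm$.

Lemma 6.1 now bounds $N$ from above. Lemma 6.2, with $\kappa'$ increasing to $\min(\kappa,\kappa_0)$, bounds it from below. The error estimate is Lemma 2.1 with $\varphi=m/(n+N)$.

b) By a), it suffices to prove the lower bound uniformly for $n\ge\varepsilon N$, with $\varepsilon>0$ fixed. We shall show that $V(f)$ controls all coefficients of $f$ except those of low degree. Choose $0<\theta<\kappa$ with $H(\theta)<\alpha$. Then choose $0<\theta'<\frac12$ with

$$H(\theta')<\theta(1-\theta)(1-\rho^2).\tag{6.3}$$

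Let $M'$ be obtained from $M$ by replacing the eigenvalues above $B=e^{(\alpha-\gamma\theta')r}$ by zero. For large $r$ the eigenvalue $N$ is among those removed. Therefore

$$\langle f,M'f\rangle\le\langle f,Mf\rangle-\langle m,f\rangle^2=\operatorname{Var}f(\xi).\tag{6.4}$$

The operator $M'$ commutes with permutations of the components. Thus $\langle\chi_S,M'\chi_S\rangle=\lambda_{|S|}\in[0,1]$ depends only on $|S|$.

*The diagonal of $M'$.* We claim that

$$\lambda_j=1-o(1)\quad\text{uniformly for }\theta r<j\le k.\tag{6.5}$$

Let $M_j$ be the block of $M$ on the monomials of degree $j$. Its diagonal entries are 1. The corresponding block of $M-M'$ lies between 0 and $M_j$, and has rank at most $e^{H(\theta')r}$. Its trace therefore satisfies

$$\binom rj(1-\lambda_j)\le e^{H(\theta')r/2}\,(\operatorname{tr}M_j^2)^{1/2}.$$

Now $\operatorname{tr}M_j^2=\mathbf EK_j(\xi\tilde\xi)^2$, where $\tilde\xi$ is an independent copy of $\xi$. By Theorem A-2, we may replace both vectors by independent errors of probability $w/r$ at the cost of a factor $(r+1)^2$. With $\rho_r=1-2w/r$ this gives

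$$\binom rj^{-2}\operatorname{tr}M_j^2\le(r+1)^2\,\mathbf E\,\rho_r^{2|S\triangle T|},$$

where $S,T$ are independent uniform $j$-sets. Replace them in the same way by sets containing each index independently with probability $j/r$. The right side is then at most

$$(r+1)^4\Big[1-2\frac jr\Big(1-\frac jr\Big)(1-\rho_r^2)\Big]^r\le(r+1)^4e^{-2\theta(1-\theta)(1-\rho_r^2)r}.$$

Together with (6.3), this proves (6.5).

*Summation over the keys.* Let $M'_x$ be the conjugate of $M'$ by the translation $f(z)\mapsto f(xz)$. Its $(S,T)$ entry is that of $M'$ multiplied by $\chi_S(x)\chi_T(x)$. Its mean over uniform $x$ is the diagonal operator $\Lambda$ with entries $\lambda_{|S|}$. Being nonnegative, every $M'_x$ vanishes on the kernel of $\Lambda$.

On the range of $\Lambda$ put $Y_x=\Lambda^{-1/2}M'_x\Lambda^{-1/2}$. This operator is nonnegative, its mean is the identity, and its diagonal entries are 1. Its block on degrees at most $\theta r$ has trace, and hence norm, at most $e^{H(\theta)r}$. By (6.5), its block on the remaining degrees has norm at most $2B$. The norm of a nonnegative operator is at most the sum of the norms of its two diagonal blocks. So for some $\theta''>0$,

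$$\|Y_x\|\le e^{H(\theta)r}+2B\le Ne^{-\theta''r}.$$

Since $n\ge\varepsilon N$, Theorem A-3 shows that $\sum_jY_{x^j}\ge(1-1/r)\,nI$ with probability $1-o(1)$. On this event, (6.4) and (6.5) give, for all $f=\sum a_S\chi_S\in\mathcal P_k$,

$$V(f)\ge(1-o(1))\,n\sum_{|S|>\theta r}a_S^2 .\tag{6.6}$$

*The error.* Let $L$ be the span of the $c_S$ with $|S|\le\theta r$, so that $\dim L=o(N)$. For $y\perp L$,

$$\langle y,h(f)\rangle=\sum_{|S|>\theta r}a_S\mu_S\langle y,c_S\rangle.$$

By (6.6) and the Cauchy–Schwarz inequality, (2.2) holds with

$$\Gamma(y)=\frac{1+o(1)}n\sum_{|S|\le k}\mu_S^2\langle y,c_S\rangle^2 .$$

Since $|c_S|^2=n$, this form has trace $(1+o(1))N$. Lemma 2.2 proves b).

c) The case $R<\alpha$ follows from a). The case $R>\alpha$, $\kappa<\kappa_0$ follows from b).

For $\kappa\ge\kappa_0$, let $\pi_j$ be the distribution of $x^j\xi$, and let $y$ be the $j$-th coordinate vector. Minimizing (1.1) pointwise over all functions gives

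$$\mathcal E(y)\ge1-\sum_z\frac{\pi_j(z)^2}{\sum_l\pi_l(z)},$$

where terms $0/0$ are omitted. Since $\pi_j\le1/\binom rw$, summation over $j$ yields $e(X)\ge1-G/n$ for any keys. This tends to 1 when $R>\alpha_0$. Finally, (6.1) is strictly increasing on $(0,\kappa_0]$ and constant afterwards. ∎

For example, with 10% of the components reversed, degree $r/5$ already gives the Shannon rate of about $0.531$ bits per component. For random keys no smaller fraction of $r$ does so.

The same exponent is attainable under independent errors if recall is required only in probability.

**Theorem 6.2**

*Let the errors be independent with fixed probability $\delta\in(0,\frac12)$, let the keys be random, and let $k/r\to\kappa\in(0,1]$ and $r^{-1}\ln n\to R$. If $R<\alpha$, there is a correlation memory of degree at most $k$ such that $f(x^j\xi)-y_j\to0$ in probability, for any prescribed responses $|y_l|\le1$ and any index $j$. If $R>\alpha$, then $\mathbf E\,e(X)\to1$.*

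*Proof:* With probability $1-o(1)$ the number of errors lies in the set $\mathcal W$ of integers $w$ with $|w-\delta r|\le r^{2/3}$. Lemma 6.2 and Theorem 6.1 hold for every sequence of such $w$, and hence uniformly on $\mathcal W$.

If $R<\alpha$, choose $\kappa'<\min(\kappa,\kappa_0)$ with $\alpha(\kappa')>R$, and put $i=\lfloor\kappa'r\rfloor$. Let $q$ be the polynomial of degree at most $2r^{2/3}$ which interpolates $1/p_i$ at the points $r-2w$, $w\in\mathcal W$. Lagrange's formula and Lemma 6.2 give $|q|\le e^{-(\alpha(\kappa')/2-o(1))r}$ on the cube.

The polynomial $\varphi=p_iq$ has degree at most $k$ for large $r$, and $\varphi(\xi)=1$ with probability $1-o(1)$. Its uniform mean is zero because $\deg q<i$. Given $x^j\xi$, the terms of (1.3) belonging to the other keys are therefore independent and centred. Their total variance is at most $n\|\varphi\|^2\to0$.

If $R>\alpha$, let the memory depend on the number of errors. This can only lower (1.1), and Theorem 6.1 c) applies to each $w\in\mathcal W$. ∎

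## 7. Conclusion

For independent errors and degrees tending to infinity more slowly than $\sqrt r$, neither the design of the keys nor the optimization of all coefficients improves asymptotically on a correlation memory with random keys. For all growing sublinear degrees, noise multiplies the capacity by $(1-2\delta)^{2k}e^{o(k)}$, and no choice of keys avoids this loss. For random keys, a definite fraction of the maximal degree is necessary and sufficient to reach Shannon's limit.

The proofs of Lemmas 3.1 and 4.1 do not use the fact that the keys are binary. The lower bounds of Theorems 3.1 and 4.1 therefore also hold for arbitrary real keys, provided that the memory is multilinear and the noise multiplies each component independently by a variable of mean $\rho$ and mean square 1.

Two questions remain open. We have not determined whether designed keys can exceed the exponent (6.1) when $0<\kappa<\kappa_0$. Also, all our lower bounds concern the mean square error for arbitrary responses. They do not settle the capacity of a memory judged only by the sign of its output.

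## Appendix

The following standard results are used above.

**Theorem A-1** (see MacWilliams and Sloane, 1977)

*$K_j$ is a polynomial of degree $j$ in $t=\sum z_i$, with leading coefficient $1/j!$ and $\|K_j\|^2=\binom rj$. The normalized polynomials satisfy*

$$t\,p_j=b_{j+1}p_{j+1}+b_jp_{j-1},\qquad b_j=\sqrt{j(r-j+1)},\qquad 0\le j<r,\tag{A-1}$$

*with $p_0=1$ and $p_{-1}=0$.*

The roots of $K_j$ are thus the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $b_1,\dots,b_{j-1}$. They are real, symmetric about zero, and at most $2\sqrt{jr}$ in absolute value.

**Theorem A-2**

*If $t$ is a sum of $r$ independent $\pm1$ variables, then $\mathbf P(|t-\mathbf Et|\ge x)\le2e^{-x^2/(2r)}$* (Hoeffding, 1963). *Hence, for integers $m\ge1$,*

$$\mathbf E(t-\mathbf Et)^{2m}\le2(2r)^mm!\le(4rm)^m.$$

*A binomial variable with parameters $r$ and $j/r$ equals $j$ with probability at least $1/(r+1)$. For $0<\theta\le\frac12$ one has $\sum_{j\le\theta r}\binom rj\le e^{H(\theta)r}$.*

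**Theorem A-3** (Tropp, 2012)

*Let $Y_1,\dots,Y_n$ be independent nonnegative $d\times d$ matrices with mean $I$ and norm at most $b$. For $0<t<1$, the smallest eigenvalue of $\sum Y_j$ is below $(1-t)n$ with probability at most $d\,e^{-t^2n/(2b)}$.*
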